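# Exact Rank Identification Without Nondegeneracy in Nuclear-norm Regularized Matrix Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BM-Global method of Lee, Liang, Tang, and Toh alternates Burer-Monteiro (BM) steps with inexact proximal gradient steps. It converges to the global optima of a nuclear-norm-regularized convex problem, and it finds the rank of a limit point if that point is nondegenerate. We remove the nondegeneracy assumption for all tame problems, which include all problems with a semialgebraic or analytic loss and semialgebraic constraints. The tool is a rank penalty whose weight is governed by one scalar test. For any BM solver that does not increase the objective, and any errors tending to zero, every limit point is a global solution and all but finitely many iterates have exactly its rank. A second variant converges to a single solution and is faster. Under a Hölderian error bound with exponent $\theta<1/2$, its exact-rank outputs have objective gap $O(t^{-(1+2\theta)/(1-2\theta)})$ after $t$ proximal steps, compared with $O(t^{-1/(1-2\theta)})$ for BM-Global.

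**Keywords:** rank identification, degeneracy, Burer-Monteiro decomposition, nuclear norm, tame optimization

## 1 Introduction

We study the convex problem

$$\min_{X\in\mathbb R^{m\times n}}\ F(X):=f(X)+\Psi(X),\qquad \Psi(X):=\lambda\|X\|_*+\delta_{\mathcal X}(X),\tag{CVX}$$

where $m\le n$, $f$ is convex with an $L$-Lipschitz gradient, and $\delta_{\mathcal X}$ is the indicator function of a nonempty closed convex set $\mathcal X$. We assume that $\Psi$ is convex and $F$ is coercive. Both properties hold when $\lambda>0$ and $f$ is bounded below. The solution set is $\Omega^*$, the optimal value is $F^*$, and $\Delta(X):=F(X)-F^*$. The standard instance is matrix completion from the entries of $A$ indexed by $\Omega$:

$$\min_X\ \tfrac12\|P_\Omega(X-A)\|_F^2+\lambda\|X\|_*.\tag{MC}$$

Large instances are usually handled through a factorization $X=WH^\top$ with $k$ columns (Burer and Monteiro, 2003). This loses convexity and requires a value of $k$. The BM-Global method of Lee et al. (2024) addresses both difficulties. It moves from $X_t$ to a point $\tilde X_t$ by an arbitrary descent method on the factors. It then obtains $X_{t+1}$ by a proximal gradient (PG) step with error $\epsilon_t$. Lee et al. prove three guarantees.

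1. If $\sum_t\epsilon_t^2<\infty$, then $\Delta(X_t)\to0$ and all limit points are solutions.
2. For suitably small errors, $\Delta(X_t)=O(1/t)$. Under an error bound of the form
$$\zeta\operatorname{dist}(X,\Omega^*)\le\Delta(X)^\theta\quad\text{whenever }\Delta(X)\le1,\tag{EB}$$
with $\zeta>0$, the rate is $O(t^{-1/(1-2\theta)})$ for $\theta<1/2$ and linear for $\theta=1/2$.
3. If $\tilde X_{t_i}\to X^*$ and the nondegeneracy condition
$$0\in\operatorname{relint}\partial F(X^*)\tag{ND}$$
holds, then $\operatorname{rank}X_{t_i+1}=\operatorname{rank}X^*$ for large $i$.

Condition (ND) concerns the unknown solution, and BM-Global needs it. Take (MC) with all entries observed, $A=\operatorname{diag}(2,1,\dots,1)$, and $\lambda=1$. Start from $X_0=I$, skip the BM phase, and use exact steps of size $\alpha<1$. Then

$$X_t=\operatorname{diag}\big(1,(1-\alpha)^t,\dots,(1-\alpha)^t\big).$$

The rank of the iterates is constant, but it equals $m$, while the solution has rank one. Qin and Liang (2025) discuss similar examples.

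We show that (ND) becomes unnecessary after a small change to the method, provided the problem is tame (Definition 1). Tameness can be read off from the formulas for $f$ and $\mathcal X$, and it holds in every application of Lee et al. Our results are as follows.

- **Algorithm 1** adds an adaptive rank penalty to the PG step. It converges globally whenever $\epsilon_t\to0$ (Theorem 4). On tame problems, all limit points have the same rank, and all late iterates have that rank (Theorem 7, our main result). This requires no nondegeneracy, uniqueness, or error bound.
- **Algorithm 2** converges to a single solution (Theorem 5). On tame problems satisfying (EB), its outputs eventually have the rank of that solution and attain the rate $O(t^{-(1+2\theta)/(1-2\theta)})$, or a linear rate if $\theta=1/2$ (Theorem 12). The exponent improves on that of BM-Global for every $\theta\in(0,1/2)$.

The two algorithms serve different purposes. Algorithm 1 eventually keeps every iterate at the exact rank, but we recover the Hölderian rates for it only when the solution is unique. Algorithm 2 has no such restriction, but its auxiliary iterates may have higher rank.

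### 1.1 Related Works

**Identification under nondegeneracy.** The identification theorem of Lee et al. rests on partial smoothness (Hare and Lewis, 2004), a theory in which (ND) is the standard hypothesis. The recent Frank-Wolfe method of Qi et al. (2026) identifies the optimal rank over the spectrahedron under strict complementarity and quadratic growth.

**Degenerate problems.** The closest result without (ND) is that of Fadili et al. (2018). For the nuclear norm, it confines the rank of late PG iterates between $\operatorname{rank}X^*$ and the number of singular values of $\nabla f(X^*)$ equal to $\lambda$. In the example above, this range is $\{1,\dots,m\}$. Garber (2026) proves linear convergence without strict complementarity, with a rank bound that is likewise determined by the optimal gradient. Díaz et al. (2026) treat active constraints in degenerate primal-dual problems. To our knowledge, no earlier globally convergent method for (CVX) is known to generate iterates with exactly the rank of a degenerate limit in this generality.

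Facchinei et al. (1998) estimate active sets with a threshold that decays more slowly than the error. Algorithm 2 borrows this idea. What we add there is a way to impose the estimated rank while keeping a fast rate.

**Thresholding and rank adaptation.** Hard thresholding (Blumensath and Davies, 2008) and nonconvex spectral penalties (Wang et al., 2024) are known to stabilize the support or the rank. Their limits are stationary for a nonconvex model and need not solve (CVX). Bachmayr and Schneider (2017) and Gao and Absil (2022) adapt a threshold or a rank by comparing a restricted residual with a multiple of another residual. Our test is of this kind, but it uses the *square* of the second residual. That is why it fires only finitely often.

**Other tools.** Convergence under vanishing errors is in the spirit of Solodov and Zavriev (1998). Lemma 6 combines the curve-selection arguments behind the inequality of Bochnak and Łojasiewicz (1971) and the semismoothness of tame functions (Bolte et al., 2009). Algorithm 2 uses accelerated PG (Beck and Teboulle, 2009), its inexact analysis (Schmidt et al., 2011), restarts (Roulet and d'Aspremont, 2020), and anchoring (Halpern, 1967). The rate exponents in Theorem 5, which involves no control of the rank, are the known ones for restarted methods.

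### 1.2 Organization

Section 2 collects background, and Section 3 states the algorithms. Section 4 proves global convergence, rank identification, and rates. Section 5 specializes the results to two applications, and Section 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The letters $c$ and $C$ denote positive constants that do not depend on the iteration and may change between occurrences.

Since $F$ is closed, convex, and coercive, $\Omega^*$ is nonempty and compact, and $\Delta(X)\ge c\|X\|-C$. Both $F$ and $\Psi$ are Lipschitz on bounded subsets of $\mathcal X$. The rank is lower semicontinuous: matrices close to $X$ have rank at least $\operatorname{rank}X$.

Let $F_k$ equal $F$ on matrices of rank at most $k$, and $+\infty$ elsewhere. The Fréchet subdifferential $\hat\partial F_k(X)$ at $X\in\operatorname{dom}F_k$ consists of all $V$ with

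$$F_k(Y)\ge F_k(X)+\langle V,Y-X\rangle+o(\|Y-X\|).$$

Suppose that $F=Q+g$ with $g$ differentiable, and that $X$ minimizes $Q+\omega\operatorname{rank}$ for some $\omega\ge0$. Then $X$ minimizes $Q$ among matrices of rank at most $\operatorname{rank}X$, so

$$\nabla g(X)\in\hat\partial F_{\operatorname{rank}X}(X).\tag{1}$$

If $\omega=0$, the same reasoning gives $\nabla g(X)\in\partial F(X)$.

**Definition 1.** Problem (CVX) is *tame* if $\mathcal X$ and the restrictions of $f$ to closed balls are definable in one o-minimal structure on the real field.

We use only the following standard facts (van den Dries and Miller, 1996).

- **(T1)** Semialgebraic sets are definable, and so is every set described by a first-order formula in definable sets. A definable subset of $\mathbb R$ is a finite union of points and intervals.
- **(T2)** A definable family of nonempty sets has a definable selection.
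- **(T3)** A definable function $(0,a)\to\mathbb R$ is $C^1$ and monotone on some $(0,a')$.

If $\mathcal X$ is semialgebraic and $f$ is semialgebraic or real analytic, then (CVX) is tame. In this case (EB) also holds for some $\theta\in(0,1/2]$. Indeed, $\Delta$ and $\operatorname{dist}(\cdot,\Omega^*)$ are continuous subanalytic functions with the same zeros on the compact set $\{\Delta\le1\}$, so Łojasiewicz's inequality applies (Bierstone and Milman, 1988, Theorem 6.4).

We also record the usual estimate for an inexact PG step. Here $\operatorname{prox}_\Psi(Z)$ is the minimizer of $\Psi+\frac12\|\cdot-Z\|^2$.

**Lemma 2.** *Let $L=1$, $\|E\|\le\epsilon$, and $P=\operatorname{prox}_\Psi(M-\nabla f(M)-E)$. For all $U\in\mathcal X$ and $X\in\Omega^*$,*

$$F(P)+\tfrac12\|U-P\|^2\le F(U)+\tfrac12\|U-M\|^2+\epsilon\|U-P\|,\tag{2}$$

$$F(P)\le F(U)+\tfrac12\|U-M\|^2+\tfrac12\epsilon^2,\qquad\|P-X\|\le\|M-X\|+2\epsilon.\tag{3}$$

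**Proof.** The point $P$ minimizes the $1$-strongly convex function $\langle\nabla f(M)+E,\cdot-M\rangle+\frac12\|\cdot-M\|^2+\Psi$. Compare its values at $P$ and $U$, and add $f(M)$. Smoothness of $f$ at $P$ and convexity at $U$ then give (2). Young's inequality gives the first part of (3). For the second, take $U=X$ and use that $x^2\le y^2+ax$ implies $x\le y+a$ for nonnegative $x,y,a$. ∎

## 3 Algorithmic framework

### 3.1 Inexact Rank-penalized Proximal Gradient Step

Given $\tilde X_t\in\mathcal X$, a step size $\alpha_t$, and an error $E_t$ with $\|E_t\|\le\epsilon_t$, define

$$Q_t(Y):=\langle\nabla f(\tilde X_t)+E_t,Y-\tilde X_t\rangle+\frac{\|Y-\tilde X_t\|^2}{2\alpha_t}+\Psi(Y)-\Psi(\tilde X_t).$$

This is the error model of Lee et al., in which $E_t$ accounts for an approximate eigendecomposition. BM-Global moves to $\hat X_{t+1}:=\arg\min Q_t$. We instead take

$$X_{t+1}\in\arg\min_Y\ Q_t(Y)+\omega_t\operatorname{rank}Y.\tag{4}$$

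A minimizer exists by lower semicontinuity and coercivity. We keep their step size condition

$$f(X_{t+1})\le f(\tilde X_t)+\langle\nabla f(\tilde X_t),X_{t+1}-\tilde X_t\rangle+\frac{\delta}{\alpha_t}\|X_{t+1}-\tilde X_t\|^2,\tag{5}$$

which holds for every $\alpha_t\le2\delta/L$.

> **Algorithm 1**
>
> **Input:** $X_0\in\mathcal X$; $\omega_0,\kappa>0$; $\delta\in(0,\frac12)$; $0<\alpha_{\min}\le\min\{\alpha_{\max},2\delta/L\}$; tolerances $\epsilon_t\ge0$.
>
> **For** $t=0,1,\dots$:
>
> 1. **(BM phase)** Choose any $\tilde X_t$ with $F(\tilde X_t)\le F(X_t)$ and $\operatorname{rank}\tilde X_t\le\operatorname{rank}X_t$.
> 2. **(Lifting phase)** Choose $\alpha_t\in[\alpha_{\min},\alpha_{\max}]$ and $X_{t+1}$ satisfying (4) and (5).
> 3. **(Penalty update)** Let $r_t=\|X_{t+1}-\tilde X_t\|+\epsilon_t$ and $\nu_t=\|\hat X_{t+1}-X_{t+1}\|_2$. Set $\omega_{t+1}=\omega_t/4$ if $\nu_t^2>\kappa r_t$, and $\omega_{t+1}=\omega_t$ otherwise.

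Our analysis holds for any $\mathcal X$. Step (4) has a closed form on the three sets for which Lee et al. give a proximal formula: $\mathbb R^{m\times n}$, the positive semidefinite cone $\mathbb S^n_+$, and its face $\{X\in\mathbb S^n_+:X\mathbf 1=0\}$.

In the first two cases, von Neumann's trace inequality and its symmetric version split (4) into scalar problems. The third case reduces to the second in an orthonormal basis of $\mathbf 1^\perp$. Keeping a singular value $y$ of $\hat X_{t+1}$, rather than setting it to zero, lowers $Q_t$ by $y^2/(2\alpha_t)$ and costs $\omega_t$. Thus $X_{t+1}$ is obtained by deleting the singular values of $\hat X_{t+1}$ that are at most $\sqrt{2\alpha_t\omega_t}$, and $\nu_t$ is the largest deleted value. At most $\operatorname{rank}X_{t+1}+1$ leading singular triplets or eigenpairs are needed, however large the rank of $\hat X_{t+1}$ is.

### 3.2 An Accelerated Variant

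For the second algorithm, we divide $F$ by $L$ so that $L=1$. In stage $j$, every step has its own error $E$ with $\|E\|\le\epsilon_j$. We write $T(M):=\operatorname{prox}_\Psi(M-\nabla f(M)-E)$.

> **Algorithm 2**
>
> **Input:** $Y_0\in\mathcal X$; $\sigma>0$; tolerances $\epsilon_j\ge0$.
>
> **For** $j=1,2,\dots$, set $N=N_j=2^j$ and run each phase for $i=0,\dots,N-1$:
>
> 1. **(Accelerated phase)** From $P_0=R_0=Y_{j-1}$, with $\beta_i=2/(i+2)$, set
> $$P_{i+1}=T\big((1-\beta_i)P_i+\beta_iR_i\big),\qquad R_{i+1}=P_i+(P_{i+1}-P_i)/\beta_i.$$
> 2. **(BM and lifting phases)** From $S_0=P_N$, choose any $\tilde S_i$ with $F(\tilde S_i)+\sigma\|\tilde S_i-S_i\|^2\le F(S_i)$, and set $S_{i+1}=T(\tilde S_i)$. At the end, let $Y_j=S_N$.
> 3. **(Anchored phase)** From $Z_0=Y=Y_j$, with $\omega=1/j$ and $\mu_i=100/(100+i)$, take
> $$Z_{i+1}\in\arg\min_Z\ \langle\nabla f(Z_i)+E,Z-Z_i\rangle+\|Z-Z_i\|^2+\Psi(Z)+\frac{\mu_i}2\|Z-Y\|^2+\omega\operatorname{rank}Z.\tag{6}$$
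> At the end, output $X_j=Z_N$.

After completing the square, (6) has the same form as (4). The condition on $\tilde S_i$ can always be met by $\tilde S_i=S_i$. Some such condition is needed for convergence to a single point, since a BM solver could otherwise jump among solutions forever.

Stages $1,\dots,j$ use fewer than $6N_j$ proximal steps in total, including the anchored ones. Rates in $N_j$ are therefore rates in the total number of proximal steps.

## 4 Analysis

We first prove global convergence, for which tameness is not needed. We then prove rank identification and derive rates at the identified rank.

### 4.1 Global Convergence and Worst-case Rates

For Algorithm 1, put

$$\Delta_t:=\Delta(X_t),\qquad\Phi_t:=\Delta_t+\omega_t\operatorname{rank}X_t,\qquad u_t:=\|\hat X_{t+1}-X_{t+1}\|.$$

Note that $\nu_t\le u_t\le\sqrt m\,\nu_t$. In Lemma 3 and Theorem 4 we also allow $\omega_0=0$ with any $\delta\in(0,1)$, which is BM-Global itself.

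**Lemma 3.** *The iterates of Algorithm 1 satisfy the following.*

*(i) $\Phi_{t+1}\le\Phi_t-cr_t^2+C\epsilon_t^2$.*

*(ii) There are $V_t\in\hat\partial F_{\operatorname{rank}X_{t+1}}(X_{t+1})$ and $\hat V_t\in\partial F(\hat X_{t+1})$ with $\|V_t\|\le Cr_t$ and $\|\hat V_t\|\le C(r_t+u_t)$.*

*(iii) $u_t^2\le2\alpha_{\max}m\,\omega_t$ and $\operatorname{rank}X_{t+1}\le\operatorname{rank}\hat X_{t+1}$.*

*(iv) $u_t^2\le C(\Delta_{t+1}+r_t^2)$.*

**Proof of (i).** Let $s=\|X_{t+1}-\tilde X_t\|$. By (5),

$$F(X_{t+1})-F(\tilde X_t)\le Q_t(X_{t+1})-\frac{1/2-\delta}{\alpha_t}s^2+\epsilon_ts.$$

Comparing with $Y=\tilde X_t$ in (4) gives $Q_t(X_{t+1})\le\omega_t(\operatorname{rank}\tilde X_t-\operatorname{rank}X_{t+1})$. If $\omega_0=0$, strong convexity gives the better bound $Q_t(X_{t+1})\le-s^2/(2\alpha_t)$.

The BM phase increases neither $F$ nor the rank, and $\omega_{t+1}\le\omega_t$. In both cases, therefore, $\Phi_{t+1}\le\Phi_t-cs^2+\epsilon_ts$. Now apply Young's inequality and $s^2\ge r_t^2/2-\epsilon_t^2$.

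**Proof of (ii).** Write $F=Q_t+g_t$, where $g_t$ is $f$ minus a convex quadratic and

$$\nabla g_t(Y)=\nabla f(Y)-\nabla f(\tilde X_t)-E_t-(Y-\tilde X_t)/\alpha_t.$$

Then $\|\nabla g_t(Y)\|\le C\|Y-\tilde X_t\|+\epsilon_t$. By (1), we may take $V_t=\nabla g_t(X_{t+1})$ and $\hat V_t=\nabla g_t(\hat X_{t+1})$.

**Proof of (iii).** Both claims follow from strong convexity of $Q_t$ and (4), which give

$$\frac{u_t^2}{2\alpha_{\max}}\le Q_t(X_{t+1})-Q_t(\hat X_{t+1})\le\omega_t\big(\operatorname{rank}\hat X_{t+1}-\operatorname{rank}X_{t+1}\big).\tag{7}$$

**Proof of (iv).** Let $\eta=\min\{1,1/(2L\alpha_{\max})\}$ and $Y=X_{t+1}+\eta(\hat X_{t+1}-X_{t+1})$. Convexity of $Q_t$, the first inequality in (7), and smoothness of $f$ give

$$Q_t(Y)\le Q_t(X_{t+1})-\frac{\eta u_t^2}{2\alpha_{\max}},\qquad g_t(Y)\le g_t(X_{t+1})+\eta\|V_t\|u_t+\frac L2\eta^2u_t^2.$$

Adding these and using $F(Y)\ge F^*$ yields $u_t^2/(4\alpha_{\max})\le\Delta_{t+1}/\eta+\|V_t\|u_t$. Young's inequality and (ii) finish the proof. ∎

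**Theorem 4.** *If $\epsilon_t\to0$ in Algorithm 1, then $\Phi_t$ converges, $r_t\to0$, $F(X_t)\to F^*$, and $\operatorname{dist}(X_t,\Omega^*)\to0$. The sequence $\{X_t\}$ is bounded, and its limit points are solutions. The statements about $X_t$ also hold for $\tilde X_t$.*

**Proof.** Let $\omega_\infty=\lim\omega_t$. We first claim that

$$\Delta_{t+1}\to0\ \text{ along every subsequence on which } r_t\to0.\tag{8}$$

Along such a subsequence, $u_t\to0$. If $\omega_\infty=0$, this follows from Lemma 3(iii). If $\omega_\infty>0$, the weight is reduced only finitely often, so $\nu_t^2\le\kappa r_t$ for large $t$.

Hence $\hat V_t\to0$ along the subsequence. For a fixed $X\in\Omega^*$,

$$c\|\hat X_{t+1}\|-C\le\Delta(\hat X_{t+1})\le\|\hat V_t\|\,\|\hat X_{t+1}-X\|.$$

Thus $\hat X_{t+1}$ is bounded and $\Delta(\hat X_{t+1})\to0$ along the subsequence. Since $u_t\to0$ and $F$ is Lipschitz on bounded subsets of $\mathcal X$, (8) follows.

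Next we show that $\Phi_t$ converges. This is clear if $\mathcal T=\{t:\Phi_{t+1}>\Phi_t\}$ is finite, because $\Phi_t\ge0$. Otherwise, Lemma 3(i) shows that $r_t\to0$ and $\Phi_{t+1}-\Phi_t\to0$ along $\mathcal T$. By (8), the values $\Phi_{t+1}$ with $t\in\mathcal T$ approach the finite set $\Lambda=\{0,\omega_\infty,\dots,m\omega_\infty\}$. In particular, $\{\Phi_t\}$ is bounded.

Suppose that $\liminf\Phi_t<\limsup\Phi_t$, and pick $\ell\notin\Lambda$ strictly between them. Infinitely many $t\in\mathcal T$ satisfy $\Phi_t\le\ell<\Phi_{t+1}$. Along these indices $\Phi_{t+1}\to\ell$, which contradicts $\ell\notin\Lambda$.

So $\Phi_t$ converges. Lemma 3(i) now gives $r_t\to0$, and (8) gives $\Delta_t\to0$. The remaining claims follow from coercivity, lower semicontinuity, and $F(\tilde X_t)\le F(X_t)$. ∎

The next theorem concerns the auxiliary sequence of Algorithm 2.

**Theorem 5.** *Suppose that $\sum_jN_j^2\epsilon_j<\infty$ in Algorithm 2.*

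*(i) $Y_j$ converges to some $X^*\in\Omega^*$, and $\Delta(Y_j)=o(N_j^{-2})$.*

*(ii) Let (EB) hold with $\theta\in(0,\frac12)$, and put $p=2\theta/(1-2\theta)$. If $\epsilon_j=O(N_j^{-2-p})$, then $\|Y_j-X^*\|=O(N_j^{-p})$ and $\Delta(Y_j)=O(N_j^{-2/(1-2\theta)})$.*

*(iii) Let (EB) hold with $\theta=\frac12$. If $\epsilon_j$ decays exponentially in $N_j$, then so do $\|Y_j-X^*\|$ and $\Delta(Y_j)$.*

**Proof.** Put $e_j=N_j^2\epsilon_j$, $d_j=\operatorname{dist}(Y_j,\Omega^*)$, and $B_j=d_{j-1}+2e_j$. Fix a stage $j$ and a point $X\in\Omega^*$. Define $b_i\ge0$ by

$$b_0=\|Y_{j-1}-X\|,\qquad b_{i+1}^2=2\beta_i^{-2}\Delta(P_{i+1})+\|R_{i+1}-X\|^2.$$

Apply (2) with $M=(1-\beta_i)P_i+\beta_iR_i$ and $U=(1-\beta_i)P_i+\beta_iX$. Here

$$U-M=\beta_i(X-R_i),\qquad U-P_{i+1}=\beta_i(X-R_{i+1}),\qquad\Delta(U)\le(1-\beta_i)\Delta(P_i).$$

Since $\beta_0=1$ and $(1-\beta_i)\beta_i^{-2}\le\beta_{i-1}^{-2}$ for $i\ge1$, we get $b_{i+1}^2\le b_i^2+(i+2)\epsilon_jb_{i+1}$. Hence $b_{i+1}\le b_i+(i+2)\epsilon_j$, and $b_i\le b_0+2e_j$ for $i\le N$.

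The point $P_N$ is a convex combination of $R_1,\dots,R_N$. Therefore

$$\|P_N-X\|\le\|Y_{j-1}-X\|+2e_j,\qquad\Delta(P_N)\le2B_j^2/N^2,$$

where the second bound uses the solution nearest to $Y_{j-1}$.

In the second phase, (3) gives $F(S_{i+1})\le F(\tilde S_i)+\epsilon_j^2/2$. Summing, we find for every $l\le N$ that

$$\Delta(S_l)+\sigma\sum_{i<l}\|\tilde S_i-S_i\|^2\le\Delta(P_N)+\tfrac12N\epsilon_j^2\le3B_j^2/N^2.\tag{9}$$

By the Cauchy-Schwarz inequality, the BM steps of this stage have total length at most $B_j\sqrt{3/(\sigma N)}$. By (3), its lifting steps increase the distance to $X$ by at most $2N\epsilon_j\le e_j$ in total. Thus, for all $X\in\Omega^*$,

$$\|Y_j-X\|\le\|Y_{j-1}-X\|+\chi_j,\qquad\chi_j:=3e_j+B_j\sqrt{3/(\sigma N_j)}.\tag{10}$$

**Proof of (i).** By (10), $d_j\le(1+CN_j^{-1/2})d_{j-1}+Ce_j$. So $d_j$ is bounded and $\sum\chi_j<\infty$. By (9), $\Delta(Y_j)\to0$. It follows that $d_j\to0$ and $B_j\to0$, and then (9) gives $\Delta(Y_j)=o(N_j^{-2})$.

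Using (10) with the solution nearest to $Y_j$, we obtain

$$\|Y_l-Y_j\|\le2d_j+\sum_{i>j}\chi_i\qquad(l>j).\tag{11}$$

So $\{Y_j\}$ is Cauchy, and the right side of (11) also bounds $\|Y_j-X^*\|$.

**Proof of (ii).** For large $j$, (EB) and (9) give $d_j\le C(B_j/N_j)^{2\theta}$. Since $2\theta(p+1)=p$, the numbers $a_j=N_j^pd_j$ satisfy $a_j\le C(a_{j-1}+1)^{2\theta}$. They are bounded because $2\theta<1$. Hence $d_j$, $B_j$, and $\chi_j$ are $O(N_j^{-p})$, and the claims follow from (9) and (11).

**Proof of (iii).** For large $j$, (9) shows that (EB) applies to every $\tilde S_i$. Let $\eta=\min\{1,\zeta^2\}$. Use (3) with $U=(1-\eta)\tilde S_i+\eta X$, where $X$ is the solution nearest to $\tilde S_i$. This gives

$$\Delta(S_{i+1})\le(1-\eta/2)\Delta(S_i)+\epsilon_j^2/2.$$

Hence $\Delta(Y_j)\le(1-\eta/2)^{N_j}+\epsilon_j^2/\eta$. It follows that $d_j$, $B_j$, and $\chi_j$ decay exponentially in $N_j$, and (11) completes the proof. ∎

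### 4.2 Rank identification

For $V\in\partial F(X)$, convexity gives $\Delta(X)\le\langle V,X-X^*\rangle$. On tame problems, an approximate form of this inequality survives the rank constraint.

**Lemma 6.** *Let (CVX) be tame and $X^*\in\Omega^*$. There is $\rho>0$ such that, for every $k$, every $X\in\operatorname{dom}F_k$ with $\|X-X^*\|\le\rho$, and every $V\in\hat\partial F_k(X)$,*

$$3\Delta(X)\le4\langle V,X-X^*\rangle+\|V\|\,\|X-X^*\|.\tag{12}$$

*In particular, $\Delta(X)\le2\|V\|\,\|X-X^*\|$.*

**Proof.** There are finitely many ranks, so we may fix $k$. Let $\mathcal B$ be the set of $X\in\operatorname{dom}F_k$ with $\|X-X^*\|<1$ at which some $V\in\hat\partial F_k(X)$ violates (12). This set is definable by (T1), and $X^*\notin\mathcal B$.

Suppose that $X^*$ lies in the closure of $\mathcal B$. By (T1), the set $\{\|X-X^*\|:X\in\mathcal B\}$ contains an interval $(0,a)$. By (T2), there is a definable curve $\gamma:(0,a)\to\mathcal B$ with $\|\gamma(s)-X^*\|=s$. Put $h(s)=\Delta(\gamma(s))$. By (T3), both $\gamma$ and $h$ are $C^1$ for small $s$.

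Each entry of $\gamma'$ is monotone near $0$, so it has a limit in $[-\infty,\infty]$. By the mean value theorem, the corresponding entry of $(\gamma(s)-X^*)/s$ has the same limit. This quotient is bounded, so the limit is finite. Hence, for small $s$,

$$\|s\gamma'(s)-(\gamma(s)-X^*)\|\le s/4.$$

Next, $0\le h(s)\le Cs$ by Lipschitz continuity of $F$. The function $s^{-3/4}h(s)$ is therefore nonnegative and tends to $0$ as $s\downarrow0$. Being monotone near $0$, it is nondecreasing there. This means that $3h(s)\le4sh'(s)$.

Finally, let $V\in\hat\partial F_k(\gamma(s))$. Then $h(s+\tau)-h(s)\ge\tau\langle V,\gamma'(s)\rangle+o(|\tau|)$ for $\tau$ of either sign, so $h'(s)=\langle V,\gamma'(s)\rangle$. Combining these facts, for small $s$ and every such $V$,

$$3h(s)\le4\langle V,s\gamma'(s)\rangle\le4\langle V,\gamma(s)-X^*\rangle+\|V\|s.$$

This contradicts $\gamma(s)\in\mathcal B$. ∎

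We can now prove the main result.

**Theorem 7.** *Let (CVX) be tame, and run Algorithm 1 with any $\omega_0>0$ and any $\epsilon_t\to0$.*

*(i) For every $\eta>0$, we have $\Delta_{t+1}\le\eta r_t$ for all large $t$.*

*(ii) The weight $\omega_t$ changes only finitely many times.*

*(iii) There is an integer $k^*$ such that $\operatorname{rank}X_t=k^*$ for all large $t$. Every limit point of $\{X_t\}$ or $\{\tilde X_t\}$ is a solution of (CVX) of rank exactly $k^*$.*

**Proof of (i).** Otherwise, Theorem 4 provides a subsequence on which $\Delta_{t+1}>\eta r_t$ and $X_{t+1}\to X^*\in\Omega^*$. For its late terms, Lemma 6 and Lemma 3(ii) give

$$\Delta_{t+1}\le Cr_t\|X_{t+1}-X^*\|.\tag{13}$$

The right side is eventually at most $\eta r_t$, a contradiction.

**Proof of (ii).** By Lemma 3(iv), $\nu_t^2\le C(\Delta_{t+1}+r_t^2)$. Part (i) and $r_t\to0$ then show that $\nu_t^2\le\kappa r_t$ for all large $t$.

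**Proof of (iii).** By (ii), $\omega_t=\omega_\infty>0$ for large $t$. Since $\Phi_t$ converges and $\Delta_t\to0$, the integers $\operatorname{rank}X_t$ converge. They are thus eventually equal to some $k^*$.

As $r_t\to0$, the two sequences have the same limit points. Let $X^*$ be one of them. It is a solution by Theorem 4. Choose a subsequence on which both $\tilde X_t$ and $X_{t+1}$ tend to $X^*$. Lower semicontinuity gives $\operatorname{rank}X^*\le k^*$.

Since $\Psi$ is continuous on $\mathcal X$, both $Q_t(X^*)$ and $Q_t(X_{t+1})$ tend to zero along this subsequence. Comparing with $Y=X^*$ in (4) gives

$$\omega_\infty(k^*-\operatorname{rank}X^*)\le Q_t(X^*)-Q_t(X_{t+1})\to0.$$

Hence $k^*\le\operatorname{rank}X^*$. ∎

**Remark 8.** The penalty does not harm identification on problems that are not tame. If $\tilde X_{t_i}\to X^*$, then Theorem 4 and Lemma 3(iii) give

$$\operatorname{rank}X^*\le\operatorname{rank}X_{t_i+1}\le\operatorname{rank}\hat X_{t_i+1}$$

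for large $i$. So (4) finds the rank whenever the unpenalized step does, in particular in the nondegenerate setting of Lee et al.

**Example 9.** Tameness cannot simply be deleted from Theorem 7. For $l\ge1$, let $x_l=(\cos2^{-l},\sin2^{-l})^\top$, let $y_l$ be a unit vector orthogonal to $x_l$, and let $b_l=\inf_{i\ne l}(y_l^\top x_i)^2>0$. Take $\mathcal X=\mathbb S^2_+$, $\lambda=1$, and

$$f(X)=(\operatorname{tr}X-1)^2-\operatorname{tr}X+\sum_l2^{-l}\max\{b_l-y_l^\top Xy_l,0\}^2.$$

The standing assumptions hold, and $F(x_lx_l^\top)=2^{-l}b_l^2\to0=F^*$.

Start from $x_1x_1^\top$ with $\epsilon_t=0$, a fixed step size $\alpha\le2\delta/L$, and $2\alpha\omega_0<1$. From $x_lx_l^\top$, the unpenalized step gives the rank-two matrix

$$x_lx_l^\top+\alpha2^{1-l}b_l\,y_ly_l^\top,$$

at which $F>0$. If the BM phase is skipped, Algorithm 1 stays at $x_lx_l^\top$ and reduces $\omega_t$ until it accepts this matrix. The BM phase may then move to $x_ix_i^\top$ for a large $i>l$, and the process repeats. The iterates converge to a rank-one solution but have rank two infinitely often.

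### 4.3 Rates at the Identified Rank

**Theorem 10.** *Assume the hypotheses of Theorem 7.*

*(i) If $\epsilon_t=O(1/t)$, then $\Delta_t=o(1/t)$.*

*(ii) Let the solution be unique and let (EB) hold. If $\theta\in(0,\frac12)$ and $\epsilon_t^2=O(t^{-(2-2\theta)/(1-2\theta)})$, then $\Delta_t=O(t^{-1/(1-2\theta)})$. If $\theta=\frac12$ and $\epsilon_t$ decays geometrically, then so does $\Delta_t$.*

**Proof.** Once the weight and the rank are constant, Lemma 3(i) reads

$$\Delta_{t+1}+cr_t^2\le\Delta_t+C\epsilon_t^2.\tag{14}$$

We use a comparison argument. Suppose that $b,q>0$ and

$$\Delta_{t+1}+b\Delta_{t+1}^{1+1/q}\le\Delta_t+C_0t^{-q-1}\qquad(t\ge t_0\ge1).\tag{15}$$

If $B\ge\Delta_{t_0+1}$ and $bB^{1+1/q}\ge q2^{q+1}B+C_0$, then $\Delta_{t_0+i}\le Bi^{-q}$ for all $i\ge1$. Indeed, assume this for $i$ and put $y=B(i+1)^{-q}$. At $t=t_0+i$, the right side of (15) is at most

$$y+(q2^{q+1}B+C_0)(i+1)^{-q-1}\le y+by^{1+1/q},$$

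so $\Delta_{t_0+i+1}\le y$.

**Proof of (i).** By (14) and Theorem 7(i), inequality (15) holds with $q=1$, a fixed $C_0$, and any prescribed $b$, provided $t_0$ is large. Since $\Delta_t\to0$, every $B>0$ is admissible for suitable $b$ and $t_0$. Hence $t\Delta_t\to0$.

**Proof of (ii).** Now the whole sequence converges to the solution, so (13) holds for all large $t$. Together with (EB), it gives $r_t\ge c\Delta_{t+1}^{1-\theta}$. For $\theta<\frac12$, (14) yields (15) with $q=1/(1-2\theta)$, and we take $B$ large. For $\theta=\frac12$, it yields $(1+c)\Delta_{t+1}\le\Delta_t+C\epsilon_t^2$. ∎

We turn to Algorithm 2. Suppose a point lies within distance $D$ of a solution. One thresholding step produces the correct rank with a gap bound of $O(D^2)$. Combined with Theorem 5, this would give $O(N_j^{-4\theta/(1-2\theta)})$, which is worse than the rate of BM-Global when $\theta<1/4$.

The next lemma shows that $K$ anchored steps reduce the gap to $O(D^2/K)$. This is the usual bound for convex PG, although the iteration runs on a nonconvex set.

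**Lemma 11.** *Let (CVX) be tame with $L=1$, and let $X^*\in\Omega^*$. There is $\bar\omega>0$ with the following property. Run $K\ge1$ steps of (6) from $Z_0=Y\in\mathcal X$ with errors of norm at most $\epsilon$, and put $D=\|Y-X^*\|+10K\epsilon$. If $500D^2<\omega\le\bar\omega$, then*

$$\operatorname{rank}Z_K=\operatorname{rank}X^*,\qquad\|Z_K-X^*\|\le21D,\qquad\Delta(Z_K)\le2\cdot10^4\,D^2/K.$$

**Proof.** Let $k^*=\operatorname{rank}X^*$. Take $\rho$ from Lemma 6, and shrink it so that all matrices within distance $\rho$ of $X^*$ have rank at least $k^*$. Define $\bar\omega$ by $(1+2\sqrt{m+1})\sqrt{\bar\omega}=\rho$. Put

$$\Gamma_i(Z)=\Delta(Z)+\frac{\mu_i}2\|Z-Y\|^2,\qquad h_i=\Gamma_i(Z_{i+1}),\qquad s_i=\|Z_{i+1}-Z_i\|.$$

Compare $Z_{i+1}$ with any $U\in\mathcal X$ in (6). Smoothness and convexity of $f$, together with $\epsilon s_i\le s_i^2/4+\epsilon^2$, give

$$h_i+\omega\operatorname{rank}Z_{i+1}+\tfrac14s_i^2\le\Gamma_i(U)+\omega\operatorname{rank}U+\|U-Z_i\|^2+\epsilon\|U-Z_i\|+\epsilon^2.\tag{16}$$

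We prove by induction on $i=0,\dots,K-1$ that

$$\operatorname{rank}Z_{i+1}=k^*,\qquad h_i\le200\mu_iD^2.\tag{17}$$

The second claim implies $\|Z_{i+1}-Y\|\le20D$, and hence $\|Z_{i+1}-X^*\|\le21D$. Since $\mu_{K-1}\le100/K$, the lemma follows from (17).

**Step 1: the rank.** We have $\|Z_i-X^*\|\le21D$, directly for $i=0$ and by induction otherwise. Also $\mu_i\le1$ and $\epsilon\le D/10$. So (16) with $U=X^*$ gives

$$h_i+\omega(\operatorname{rank}Z_{i+1}-k^*)+\tfrac14s_i^2\le444D^2<\omega.$$

Thus $\operatorname{rank}Z_{i+1}\le k^*$ and $s_i^2\le4(m+1)\omega$. It follows that $\|Z_{i+1}-X^*\|\le21D+s_i\le\rho$. Hence $\operatorname{rank}Z_{i+1}=k^*$, and Lemma 6 applies at $Z_{i+1}$.

For $i=0$, we have $\|Z_0-X^*\|\le D$, so the same use of (16) now gives $h_0\le2D^2$. As $\mu_0=1$, this proves (17) for $i=0$.

**Step 2: a large gap forces a large residual.** Let $i\ge1$ and write $\mu=\mu_i$. Put $a=\|Z_{i+1}-Y\|$ and $z=\sqrt{2h_i/\mu}$. Suppose that the bound on $h_i$ in (17) fails, that is, $z>20D$. Let

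$$G=\nabla f(Z_{i+1})-\nabla f(Z_i)-E-2(Z_{i+1}-Z_i).$$

Then $\|G\|\le3s_i+\epsilon$. By (1),

$$V=G-\mu(Z_{i+1}-Y)\in\hat\partial F_{k^*}(Z_{i+1}).$$

We have $\|Z_{i+1}-X^*\|\le a+D$ and $\langle Z_{i+1}-Y,Z_{i+1}-X^*\rangle\ge a^2-aD$. Substituting into (12) gives

$$3\Delta(Z_{i+1})+3\mu a^2\le5\|G\|(a+D)+5\mu aD.$$

The left side equals $\frac32\mu(z^2+a^2)$. If $\|G\|\le\mu z/2$, then $D<z/20$ would give

$$3(z^2+a^2)\le5za+5zD+10aD<\tfrac{11}2za+\tfrac14z^2\le3(z^2+a^2),$$

which is impossible. Therefore $\|G\|>\mu z/2$.

**Step 3: contraction.** Since $\mu\ge1/K$, we have $\epsilon\le\mu D/10\le\mu z/200$. Hence $s_i\ge(\|G\|-\epsilon)/3\ge0.165\,\mu z$, and

$$\tfrac14s_i^2-\epsilon^2\ge\frac{\mu^2z^2}{150}=\frac{\mu h_i}{75}.$$

Use (16) with $U=Z_i$. The rank terms cancel, so

$$\Big(1+\frac{\mu_i}{75}\Big)h_i\le\Gamma_i(Z_i)\le h_{i-1}\le200\mu_{i-1}D^2.$$

Finally, $\mu_{i-1}/\mu_i=1+1/(99+i)\le1+\mu_i/75$. Thus $h_i\le200\mu_iD^2$, which contradicts $z>20D$. ∎

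**Theorem 12.** *Let (CVX) be tame and satisfy (EB) with $\theta\in(0,\frac12]$. Run Algorithm 2 with tolerances as in Theorem 5(ii) or (iii), according to the value of $\theta$. Then the outputs $X_j$ converge to a solution $X^*$, and*

$$\operatorname{rank}X_j=\operatorname{rank}X^*\quad\text{for all large }j.$$

*Moreover, for some $c>0$,*

$$F(X_j)-F^*=\begin{cases}O\big(N_j^{-(1+2\theta)/(1-2\theta)}\big),&\theta<\frac12,\\[2pt]O\big(e^{-cN_j}\big),&\theta=\frac12.\end{cases}$$

**Proof.** Let $X^*=\lim Y_j$ and $D_j=\|Y_j-X^*\|+10N_j\epsilon_j$. By Theorem 5, $D_j=O(N_j^{-p})$ if $\theta<\frac12$, and $D_j$ decays exponentially in $N_j$ if $\theta=\frac12$.

Since $N_j=2^j$, we have $500D_j^2<1/j\le\bar\omega$ for all large $j$. Lemma 11 with $K=N_j$ then gives the rank, the convergence, and $\Delta(X_j)=O(D_j^2/N_j)$. It remains to note that $2p+1=(1+2\theta)/(1-2\theta)$. ∎

The choice $\epsilon_j=e^{-N_j}$ is admissible for every $\theta$. With it, Algorithm 2 needs no knowledge of $\theta$, $\zeta$, or the rank.

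## 5 Applications

We revisit the two problem classes of Lee et al. The first is (MC). The second consists of the quadratic semidefinite programs

$$\min\big\{\tfrac12\|\mathcal A(X)-b\|^2+\lambda\operatorname{tr}X:\ X\in\mathbb S^n_+,\ X\mathbf 1=0\big\},\tag{QSDP}$$

where $\mathcal A$ is linear. These arise in kernel estimation with $\lambda>0$ and in molecular conformation with $\lambda<0$. In both classes, steps (4) and (6) have the closed form of Section 3.1.

**Corollary 13.** *Consider any instance of (MC) with $\lambda>0$, or any instance of (QSDP) whose solution set is nonempty and bounded. Then Theorem 7 applies to Algorithm 1. Theorem 12 applies, for some $\theta>0$, to Algorithm 2 with $\epsilon_j=e^{-N_j}$.*

**Proof.** In both cases $F$ is coercive, $f$ is a convex quadratic, and $\mathcal X$ is semialgebraic. Tameness and (EB) follow from Section 2. ∎

The range $\theta<1/2$ matters for degenerate problems. Zhou and So (2017) show that Lipschitzian error bounds for nuclear-norm-regularized problems can fail without strict complementarity.

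## 6 Conclusions

On tame problems, an adaptive rank penalty lets the BM-Global framework find the exact rank of its limit points without nondegeneracy. Anchoring allows the exact rank to be combined with convergence to a single solution and with faster rates.

The results have limitations. We give no explicit bound on the identification time, and the identified rank need not be the smallest rank in $\Omega^*$. With a positive penalty we need $\delta<1/2$ in (5), whereas BM-Global allows $\delta<1$. We prove no rate for Algorithm 1 on problems that are not tame, and we have not tested the methods numerically. We also do not know whether exact-rank outputs can always attain the exponent $2/(1-2\theta)$ of Theorem 5.

## References

M. Bachmayr and R. Schneider. Iterative methods based on soft thresholding of hierarchical tensors. *Found. Comput. Math.*, 17, 2017.

A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2, 2009.

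E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 67, 1988.

T. Blumensath and M. E. Davies. Iterative thresholding for sparse approximations. *J. Fourier Anal. Appl.*, 14, 2008.

J. Bochnak and S. Łojasiewicz. A converse of the Kuiper-Kuo theorem. In *Lecture Notes in Math.* 192, Springer, 1971.

J. Bolte, A. Daniilidis, and A. S. Lewis. Tame functions are semismooth. *Math. Program.*, 117, 2009.

S. Burer and R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.*, 95, 2003.

M. Díaz, P. Izquierdo Lehmann, H. Lu, and J. Yang. Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436, 2026.

L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 84, 1996.

F. Facchinei, A. Fischer, and C. Kanzow. On the accurate identification of active constraints. *SIAM J. Optim.*, 9, 1998.

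J. Fadili, J. Malick, and G. Peyré. Sensitivity analysis for mirror-stratifiable convex functions. *SIAM J. Optim.*, 28, 2018.

B. Gao and P.-A. Absil. A Riemannian rank-adaptive method for low-rank matrix completion. *Comput. Optim. Appl.*, 81, 2022.

D. Garber. Linear convergence of a Frank-Wolfe-type method over the spectrahedron without strict complementarity. arXiv:2608.09569, 2026.

B. Halpern. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.*, 73, 1967.

W. L. Hare and A. S. Lewis. Identifying active constraints via partial smoothness and prox-regularity. *J. Convex Anal.*, 11, 2004.

C.-p. Lee, L. Liang, T. Tang, and K.-C. Toh. Accelerating nuclear-norm regularized low-rank matrix optimization through Burer-Monteiro decomposition. *J. Mach. Learn. Res.*, 25, 2024. arXiv:2204.14067.

H. Qi, H. Wang, and L. Zhang. Rank-adaptive and linearly convergent Frank-Wolfe method over spectrahedron via nonconvex oracle. arXiv:2609.08522, 2026.

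Z. Qin and J. Liang. Partial smoothness, subdifferentials and set-valued operators. arXiv:2501.15540, 2025.

V. Roulet and A. d'Aspremont. Sharpness, restart, and acceleration. *SIAM J. Optim.*, 30, 2020.

M. Schmidt, N. Le Roux, and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. In *Advances in Neural Information Processing Systems*, 2011.

M. V. Solodov and S. K. Zavriev. Error stability properties of generalized gradient-type algorithms. *J. Optim. Theory Appl.*, 98, 1998.

H. Wang, Y. Wang, and X. Yang. Efficient low-rank identification via accelerated iteratively reweighted nuclear norm minimization. arXiv:2406.15713, 2024.

Z. Zhou and A. M.-C. So. A unified approach to error bounds for structured convex optimization problems. *Math. Program.*, 165, 2017.
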